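# How Much Commitment Does Signaling Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite signaling game played over $n$ cases at once, where the number of cases in each state is commonly known. The sender, who has $|S|$ actions, binds himself in some cases to a procedure that observes all the states, and keeps discretion in the rest. With $\log_{|S|}n+O(1)$ binding decisions, he comes within any fixed distance of the payoff from committing to all actions and messages, in an exact sequential equilibrium. This number is sharp, up to the additive constant, whenever no optimal outcome is cyclically monotone. For two-state games satisfying a generic condition, we also find the limit of his best equilibrium payoff without commitment. In such games, approaching the commitment payoff takes either no binding decisions or $\log_{|S|}n+O(1)$ of them, depending on whether the optimum requires a strategic inversion.

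## 1 Introduction

Rating agencies, schools, and bodies that adjudicate grievances take actions that matter in themselves and also reveal what the actor knows. Boleslavsky and Shadmehr (2023), henceforth BS, ask what such a sender gains by committing to his strategy before he learns the state. Commitment to actions yields the join envelope $V^{jo}$ of his interim payoff graphs. Extended commitment, to both actions and messages, yields their concave envelope $V^{co}$. Commitment of this kind has to be supplied by institutions, contracts, or algorithms. We ask how much of it is needed.

In particular, consider a sender who handles $n$ cases at once. Each case is a copy of a finite signaling game with action set $S$. The receiver knows how many cases are in each state, but not which ones. The sender hands $k$ decisions to a procedure that observes the states and may advise him privately. He makes the other decisions himself and may add cheap talk. The procedure cannot react to his choices, and its $k$ decisions are its only public output. We measure commitment by $k$ and study the sender's best sequential equilibrium.

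We find a sharp threshold. In every finite game, $\log_{|S|}n+O(1)$ binding decisions bring the sender within any fixed distance of $V^{co}$. If $k-\log_{|S|}n\to-\infty$, every limit outcome is cyclically monotone, as it would have to be if the sender could falsify the procedure's data. When that restriction is costly, the remaining value of commitment is therefore gained within a bounded window around $\log_{|S|}n$.

For generic games with two states we say exactly when commitment is needed. Call a chord between two points of the payoff graphs *upright* if the graph is at least as steep at its right endpoint as at its left, and *inverted* otherwise. With no commitment, the sender's best payoff converges to the height of the best upright chord. Thus he needs no binding decisions if some optimal chord is upright, and $\log_{|S|}n+O(1)$ if none is. Spence signaling and rating games with separable payoffs belong to the first class. The beer-quiche game of Section 2.4 belongs to the second.

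Our paper relates to work that weakens the commitment assumption of Kamenica and Gentzkow (2011). In Min (2021) and Lipnowski, Ravid, and Shishkin (2022), commitment binds with some probability. Chakraborty and Harbaugh (2007), Jackson and Sonnenschein (2007), and Renault, Solan, and Vieille (2013) discipline a sender by linking decisions through rankings or quotas. Quotas cannot overcome the cyclical monotonicity constraint of Rochet (1987), and our threshold measures what it takes to do so. Lin and Liu (2024) let the sender commit only to a distribution of messages, and Jain (2026) gives such a model a dynamic foundation. For a chord with unequal slopes, Lin and Liu's condition forces one belief to be degenerate. Our equilibria without commitment escape this restriction.

Our methods come partly from information theory. Le Treust and Tomala (2019) use random codes to control most of a receiver's posteriors when the sender commits. The observation that a sparse codebook makes a self-interested encoder transmit noisily goes back to Lapidoth (1997), where the decoding rule is fixed; see also Le Treust and Tomala (2020, 2025). When neither side commits, exact equilibrium requires a code that controls *every* posterior after *every* codeword, which we construct. The threshold draws on randomized equality testing (Kushilevitz and Nisan 1997) and identification codes (Ahlswede and Dueck 1989).

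### 1.1 An Example

An analyst rates an asset $H$ or $L$. The high rating earns him $1$ if the asset is good and costs him $1$ if it is bad. An investor with belief $\mu$ that the asset is good takes no stake if $\mu<1/3$, a small stake if $1/3<\mu<2/3$, and a large stake if $\mu>2/3$. At the thresholds she is indifferent. The three stakes pay the analyst $0$, $2$, and $3$. The prior is $1/2$.

The line $2/3+4\mu$ lies weakly above both payoff graphs. It touches the graph of $L$ at $1/3$ and the graph of $H$ at $2/3$, so $V^{jo}=V^{co}=8/3$. The optimal policy sometimes rates a good asset $L$, which pays $2$ when $H$ would pay $4$. It therefore seems to require commitment. A quota on high ratings would not implement it, because the analyst would spend the quota on good assets.

Now suppose there are four assets, of which exactly two are good. The investor expects either $HHLL$ or $LLHH$. The analyst gives $H$ to the pair containing more good assets, and tosses a coin if the pairs tie. The chosen pair has two good assets with probability $1/3$, and one otherwise. Beliefs are therefore exactly $2/3$ after $H$ and $1/3$ after $L$, and the analyst earns a total of $10$ or $12$. After any other ratings, the investor believes that the first two assets are the good ones, and the analyst earns at most $8$. This is an equilibrium, and it pays $8/3$ per asset with no commitment.

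The short menu forces the analyst to garble his information while he does the best he can. It works because the outcome attached to the higher belief is relatively more attractive in the good state. When the optimum has the opposite pattern, we will see that no menu can implement it.

## 2 Theory

**Preliminaries.** The sets of states $\Omega$, sender actions $S$, and receiver responses $A$ are finite, with $|S|\ge2$. In one case, the sender's payoff is $v(s,a,\omega)$ and the receiver's is $u(s,a,\omega)$. There are $n$ cases, of which exactly $n\mu^n(\omega)$ are in state $\omega$. We assume $\mu^n\to\mu_0$, where $\mu_0$ has full support. The profile of states $\theta=(\theta_1,\dots,\theta_n)$ is uniform on the set $\Theta_n$ of profiles with this composition. Each player's payoff is the average over cases.

**Remark 1.** If states are drawn independently from $\mu_0$ and their frequencies are published, then this is the game that follows publication.

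**Procedures.** A *procedure with $k$ binding decisions* names $k$ cases. It maps each $\theta$ into a joint distribution of actions $z\in S^k$ for those cases and advice $r$ from a finite set. The procedure is commonly known.

The sender observes $\theta$ and $r$, but not $z$. He chooses a *signal* $y$, consisting of actions in the other cases and a payoff-irrelevant message. The receiver observes $(y,z)$ and responds in every case.

Let $V_{n,k}$ be the supremum of the sender's sequential equilibrium payoffs, over finite message sets and procedures with at most $k$ binding decisions. When $k=0$, advice is only private randomization, and the game is an ordinary signaling game with cheap talk.

**Outcomes.** An *outcome* $p\in\Delta(\Omega\times S\times A)$ is the distribution of the state, action, and response in a randomly drawn case. Every equilibrium outcome is *obedient*:
$$\sum_\omega p(\omega,s,a)\,[u(s,a,\omega)-u(s,a',\omega)]\ge0\qquad\text{for all }s,a,a'.$$
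The extended commitment payoff $V^{co}$ is the maximum of $E_p[v]$ over obedient outcomes with state marginal $\mu_0$. We call the maximizers *optimal*. The join envelope $V^{jo}$ is the same maximum when each action may be followed by only one response.

**Definition 1** (Cyclical Monotonicity). An outcome is cyclically monotone if, for all distinct states $\omega^1,\dots,\omega^m$, with $\omega^{m+1}=\omega^1$,
$$\sum_{j=1}^m\sum_{s,a}p(s,a\mid\omega^j)\,[v(s,a,\omega^j)-v(s,a,\omega^{j+1})]\ge0.\tag{1}$$
The maximum of $E_p[v]$ over obedient, cyclically monotone outcomes with state marginal $\mu_0$ is $V^{cm}$.

Condition (1) says that the sender would not gain by misreporting states in a way that preserves their frequencies.

### 2.1 The Commitment Threshold

**Proposition 1** (Logarithmic Commitment Suffices). *For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$ and all $k\ge\log_{|S|}n+C$,*

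*(i) $|V_{n,k}-V^{co}|\le\varepsilon$;*

*(ii) if messages are forbidden, some procedure with at most $k$ binding decisions has a sequential equilibrium that pays the sender at least $V^{jo}-\varepsilon$.*

The procedure draws a plan for the whole caseload and tells it to the sender. It uses the binding decisions to publish a random checksum of that plan. There are exponentially many plans, but a list of $O(n)$ checksums, each of bounded length, separates any two of them with high probability. The sender does not know which checksum will be used, so a departure from the plan is very likely to be noticed.

Could a different procedure do as well with fewer decisions? Let $k_n(\varepsilon)$ be the least $k$ for which $V_{n,k}\ge V^{co}-\varepsilon$.

**Proposition 2** (The Threshold Is Sharp). *If $|S|^{k_n}/n\to0$, then $\limsup_n V_{n,k_n}\le V^{cm}$. Consequently, whenever $0<\varepsilon<V^{co}-V^{cm}$,*
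$$k_n(\varepsilon)=\log_{|S|}n+O(1).$$

Below the threshold, the sender's types fall into $e^{o(n)}$ groups, within which the binding decisions have nearly the same distribution. A type can imitate any other in his group almost unnoticed. By concentration of measure, groups this large allow him to approximate every misreport in (1).

### 2.2 No Commitment

Now let $\Omega=\{0,1\}$, and identify a belief with the probability of state $1$. The game is *regular* if two conditions hold for each $s$. First, every response that is optimal at some belief is uniquely optimal at some belief. Second, the best response at $\mu_0$ is unique. Both hold for generic receiver payoffs.

A *point* is a triple $x=(\mu,s,\alpha)$, where $\alpha$ is a possibly mixed best response to $s$ at belief $\mu$. Its *slope* and *height* are
$$d(x)=v(s,\alpha,1)-v(s,\alpha,0),\qquad h(x)=v(s,\alpha,0)+\mu\,d(x).$$
Where the best response is unique, these are the slope and height of the interim payoff graph of $s$.

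**Definition 2** (Upright Chords). A chord is a pair of points $x_L,x_H$ with $\mu_L\le\mu_H$, together with a weight $\lambda\in[0,1]$ such that $(1-\lambda)\mu_L+\lambda\mu_H=\mu_0$. Its value is $(1-\lambda)h(x_L)+\lambda h(x_H)$. It is upright if $d(x_L)\le d(x_H)$, and inverted otherwise. The largest value of an upright chord is $V^{up}$.

The maximum exists by compactness. A single point at $\mu_0$ counts as an upright chord. The largest value of any chord is $V^{co}$, and a chord attaining it is *optimal*.

**Proposition 3** (Signaling Without Commitment). *In a regular two-state game,*

*(i) $V_{n,0}\to V^{up}$;*

*(ii) if messages are forbidden, the limit inferior of the sender's best sequential equilibrium payoff without commitment is at least the value of every upright chord whose endpoints use different actions.*

For the upper bound, we show that the slope of the sender's outcome is stochastically higher in state $1$, in the limit. Any distribution of points with this property is a mixture of upright chords.

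For the lower bound, we generalize the example. The sender chooses, from a menu of sets, the cases that receive the right endpoint. He picks the set containing the most cases in state $1$. The size of the menu determines how informative his choice is.

### 2.3 Is Commitment Needed?

In two-state games, the conditions in Propositions 2 and 3 fit together exactly.

**Proposition 4** (None or Logarithmic). *In a regular two-state game,*

*(i) if some optimal chord is upright, then for every $\varepsilon>0$, $k_n(\varepsilon)=0$ for all large $n$;*

*(ii) if every optimal chord is inverted, then for every sufficiently small $\varepsilon>0$, $k_n(\varepsilon)=\log_{|S|}n+O(1)$.*

BS find in examples that a committed sender may invert the natural meaning of his actions. An inverted chord is the general form of this behavior: the outcome that is relatively more attractive in one state is used as evidence for the other. By Proposition 4, inversion is the only reason a sender needs commitment in a large regular two-state game.

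### 2.4 Example: Beer-Quiche Game

Take the version of this game in BS, with state $1$ for the tough sender. The receiver fights if $\mu<\kappa$, where $\kappa<1/2$, and a fight costs the wimpy sender $c$. Suppose that $1<c\le2$ and $\mu_0<\kappa$.

| Action, response | Beliefs | Height | Slope |
|---|---|---|---|
| Quiche, fight | $\mu\le\kappa$ | $(1-\mu)(1-c)$ | $c-1$ |
| Beer, fight | $\mu\le\kappa$ | $\mu-c(1-\mu)$ | $c+1$ |
| Quiche, leave alone | $\mu\ge\kappa$ | $1-\mu$ | $-1$ |
| Beer, leave alone | $\mu\ge\kappa$ | $\mu$ | $1$ |

BS show that the unique optimal chord joins quiche at $0$ to quiche at $\kappa$. It is inverted, and
$$V^{co}=(1-c)(1-\mu_0/\kappa)+\mu_0(1-\kappa)/\kappa .$$

For an upright chord, the left endpoint may be taken in the first row, which is higher and flatter than the second. A right endpoint with quiche is steep enough only if it is also in the first row. Among endpoints with beer, the chord is highest when it runs from $0$ to the fourth row at $\kappa$. Hence
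$$V^{up}=(1-c)(1-\mu_0/\kappa)+\mu_0 .$$

We make three observations. (1) The sender approaches $V^{up}$ with neither commitment nor messages, improving on the one-case equilibrium payoff $(1-c)(1-\mu_0)+\mu_0$. (2) Closing the remaining gap of $\mu_0(1-2\kappa)/\kappa$ takes $\log_2n+O(1)$ binding decisions. (3) If $c<2$, the mixture of these two chords with weight $1-c/2$ on the inverted one satisfies (1). Thus $V^{up}<V^{cm}$, and cyclical monotonicity overstates what is possible without commitment.

## 3 Application: Ratings and Adjudication

In signaling models in the tradition of Spence (1973), the receiver cares about the action only as information, and the sender's reward is separate from his signaling cost.

**Proposition 5** (Separable Payoffs). *Consider a regular two-state game. Suppose either that $v$ does not depend on $\omega$, or that $v(s,a,\omega)=f(a)+g(s,\omega)$ and $u$ does not depend on $s$. Then $V_{n,0}\to V^{co}$.*

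The rating model of BS has the second form: $f$ is investment by sophisticated investors, and $g$ combines naive investment with the cost of exaggeration. Their model has a continuum of investment levels, and Proposition 5 covers its regular finite versions. An analyst who covers many assets of known aggregate quality then approaches the extended commitment payoff without committing. As Section 1.1 shows, his ratings can both understate and overstate quality. With many assets, observing both kinds of error does not establish that he is committed.

The adjudication model of BS has the first form, so every chord is upright. For generic retaliation thresholds, Proposition 3(ii) shows that an organization with a large docket of known composition can secure nearly $V^{jo}$, while respecting confidentiality and without binding procedures.

## 4 Conclusion

We have measured commitment by the number of decisions a sender gives up. In a finite signaling game with many cases of known composition, logarithmically many always suffice. They are necessary when no optimal outcome is cyclically monotone. In regular two-state games, the only alternative is that none are needed.

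Several questions remain open here. With three or more states and $V^{cm}=V^{co}$, we have only an upper bound on the commitment required. We have not determined the exact payoff for positive $k$ below the threshold. Finally, our equilibrium constructions use the known composition, and a sender with private information about the aggregate would require further argument.

## 5 Appendix: Proofs

Let $\bar v=\max v-\min v$. Logarithms without a base are natural, and $\mathrm{KL}$ denotes relative entropy. We use three standard inequalities.

- **Hoeffding (1963).** The number of successes in $m$ draws, with or without replacement, exceeds its mean by at least $x$ with probability at most $e^{-2x^2/m}$. The same holds for the lower tail.
- **Freedman (1975).** If a martingale has increments bounded by $b$ in absolute value, and conditional variances summing to at most $\sigma^2$, then its total change is at least $x$ in absolute value with probability at most $2\exp(-x^2/(2\sigma^2+2bx/3))$.
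- **Marton (1986).** Any distribution $P$ on $\Omega^n$ can be coupled with any product distribution $Q$ so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(P\|Q)/(2n)}$.

**Lemma 1** (Default Equilibrium). *The game without binding decisions or messages has a sequential equilibrium in which every $\theta\in\Theta_n$ earns the same payoff, $w_n$.*

*Proof.* Require the sender to use each action profile with probability at least $\eta>0$. The strategy pairs that commute with permutations of the cases form a compact convex set. Each such pair has a best response in this set, obtained by averaging any best response over permutations. Kakutani's theorem gives a symmetric equilibrium of the restricted game. Let $\eta\to0$ along a subsequence on which strategies and beliefs converge. The limit is a symmetric sequential equilibrium. All types earn the same payoff because they are permutations of one another. ∎

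### 5.1 The Commitment Threshold

*Proof of Proposition 1.* An equilibrium outcome is obedient with state marginal $\mu^n$. The extended commitment payoff is concave in the prior, hence continuous at $\mu_0$. So $V_{n,k}\le V^{co}+o(1)$, uniformly in $k$.

For the lower bounds, let $p$ attain $V=V^{co}$ in part (i), or $V=V^{jo}$ in part (ii). If $w_n\ge V-\varepsilon$, the default equilibrium suffices. Suppose that $w_n<V-\varepsilon$.

*Step 1: labels.* Let $X$ be the set of pairs $x=(s,a)$ with $p(x)>0$, and let $\mu_x=p(\cdot\mid x)$. Fix a small $\xi>0$ and put $n_x=\lfloor(1-\xi)np(x)\rfloor$. Independently of $\theta$, draw nonnegative integers $J(\omega,x)$ with
$$\sum_\omega J(\omega,x)=n_x,\qquad EJ(\omega,x)=n_x\mu_x(\omega),\qquad |J(\omega,x)-n_x\mu_x(\omega)|\le|\Omega|.$$
To do so, round down, and allocate each remaining unit with probabilities proportional to the fractional parts. For large $n$, $\sum_xJ(\omega,x)\le n\mu^n(\omega)$.

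Choose uniformly among the labelings that give label $x$ to exactly $J(\omega,x)$ cases in state $\omega$, and label $*$ to the rest. Given $J$, the pair of state profile and labeling is uniform among pairs with these joint counts. The labeling is therefore independent of $J$. Conditional on it, a case labeled $x$ has posterior exactly $\mu_x$.

*Step 2: signals.* Fix an integer $q>8\bar v/\varepsilon$. Put $b=\log(|X|+1)$ and $L=\lceil2bq^2n\rceil$. Bind $k=\lceil\log_{|S|}(Lq)\rceil=\log_{|S|}n+O(1)$ decisions, so that they can encode any element of $\{1,\dots,L\}\times\mathbb Z_q$.

We specify a set $D$ of discretionary cases, and call the restriction of the labeling to $D$ the *plan* $\ell$. To each plan of positive probability and each $\zeta\in\mathbb Z_q$ we assign a distinct signal $y(\ell,\zeta)$. It takes action $s$ in every case of $D$ labeled $(s,a)$, and a fixed action in those labeled $*$.

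In part (i), $D$ contains all discretionary cases and the message is $(\ell,\zeta)$.

In part (ii), we leave out of $D$ a fixed set of discretionary cases, whose actions encode $\zeta$ and the positions of the labels $*$ in $D$. The other labels can be read from the actions, since $p$ has one response per action. For large $n$, at most $2\xi n$ labels equal $*$. Encoding them takes a fraction $H(2\xi)/\log|S|+o(1)$ of the cases, where $H$ is binary entropy.

In both parts, choose $\xi$ so that $\bar v(\xi+1-|D|/n)<\varepsilon/3$ for large $n$.

*Step 3: checksums.* There are maps $g_1,\dots,g_L$ from plans to $\mathbb Z_q$ such that, for all $\ell\ne\ell'$ and $e\in\mathbb Z_q$,
$$\#\{j:\ g_j(\ell)-g_j(\ell')=e\}\le 2L/q.\tag{2}$$
Indeed, choose all values independently and uniformly. There are at most $e^{bn}$ plans. By Hoeffding's inequality, (2) fails somewhere with probability at most $qe^{2bn}e^{-2L/q^2}$, which tends to zero.

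The procedure draws $\ell$ as in Step 1, and draws $j$ and $\zeta$ uniformly and independently. It advises $r=(\ell,\zeta)$ and publishes $z=(j,\ g_j(\ell)+\zeta)$. Note that $z$ is independent of $\theta$. The sender is to send $y(\ell,\zeta)$.

*Step 4: beliefs.* Call an observation *accepted* if it consists of some $y(\ell',\zeta')$ and $z=(j,\ g_j(\ell')+\zeta')$. These are exactly the observations on the path of play. After one, the belief is the distribution of $\theta$ given the plan. In a case of $D$ labeled $(s,a)$, the receiver plays $a$, which is optimal by Step 1 and obedience. Elsewhere she plays any best response.

After any other observation $(y,z)$, complete the actions in $y$ with a fixed action in the binding cases. Let $\nu_y$ be the default belief at the resulting profile. The receiver holds belief $\nu_y$, plays the default responses in the discretionary cases, and plays any best response in the binding cases.

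These beliefs are consistent. Let the sender tremble to each unprescribed $y$ with probability $\eta(\nu_y(\theta)+\eta)$. If $(y,z)$ is not accepted, no advice compatible with $z$ prescribes $y$. The probability of $(\theta,y,z)$ is then $\Pr(\theta)\Pr(z)\,\eta(\nu_y(\theta)+\eta)$, so the posterior tends to $\nu_y$ as $\eta\to0$.

*Step 5: incentives.* The counts $J(\omega,x)$ are within a constant of $(1-\xi)np(\omega,x)$. For every $(\theta,r)$ and large $n$, following the advice therefore pays at least
$$V-\bar v(\xi+1-|D|/n)-o(1)>V-\varepsilon/2.$$
By (2), any other signal is accepted with probability at most $2/q$. When it is not accepted, it pays at most $w_n+\bar vk/n$. A deviation thus pays at most
$$w_n+\bar v(k/n+2/q)<V-3\varepsilon/4+o(1).$$
The sender follows the advice. ∎

*Proof of Proposition 2.* Take any sequence of procedures and equilibria with $|Z|=o(n)$, where $Z$ is the set of profiles of binding decisions. Every limit point of the outcomes is obedient with state marginal $\mu_0$. We show that it satisfies (1). Fix a cycle of states and $\eta>0$.

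*Step 1: groups.* By comparing volumes, an $\eta$-separated subset of $\Delta(Z)$ in the $\ell_1$ norm has at most $(1+2/\eta)^{|Z|}$ elements. A maximal one yields a partition of $\Delta(Z)$ into at most that many cells, each of diameter at most $\eta$ in total variation. Let $G$ be the cell containing the conditional distribution of $z$ given $(\theta,r)$. Let $P_g$ be the distribution of $\theta$ given $G=g$.

Let $Q=(\mu^n)^{\otimes n}$. It is constant on $\Theta_n$. Also $Q(\Theta_n)\ge(n+1)^{-|\Omega|}$, because $\mu^n$ is its most likely composition. Hence
$$\mathrm{KL}(P_g\|Q)\le I_g:=\log\frac1{\Pr(G=g)}+|\Omega|\log(n+1),$$
and
$$EI_G\le|Z|\log(1+2/\eta)+|\Omega|\log(n+1)=o(n).$$

*Step 2: a deviation.* Let $\xi=\frac12\min_\omega\mu_0(\omega)$. Consider the transition that sends $\omega^j$ to $\omega^{j+1}$ with probability $\xi/\mu^n(\omega^j)$, and otherwise leaves the state unchanged. It is well defined for large $n$ and preserves $\mu^n$.

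Given $G=g$, draw a copy $(\theta',r',y',z')$ of equilibrium play. Apply the transition independently to each coordinate of $\theta'$, obtaining $\tilde\theta$. This operation preserves $Q$, so the distribution of $\tilde\theta$ also has relative entropy at most $I_g$ from $Q$. By two applications of Marton's inequality, we can draw $\theta\sim P_g$, depending only on $(\tilde\theta,g)$, so that $\theta$ and $\tilde\theta$ differ in an expected fraction at most $\sqrt{2I_g/n}$ of the cases. Finally, draw $r$ from its original distribution given $(\theta,g)$.

The pair $(\theta,r)$ has its original distribution. The following is therefore a feasible strategy: on observing $(\theta,r)$, draw $y'$ from its conditional distribution in this construction, and send it.

*Step 3: its payoff.* Under this strategy, $z$ is drawn from its distribution given $(\theta,r)$. Conditional on the other constructed variables, $z'$ has its distribution given $(\theta',r')$. These two distributions lie in the same cell, so replacing $z$ by $z'$ changes the payoff by at most $\bar v\eta$. Replacing $\theta$ by $\tilde\theta$ changes it by at most $\bar v\sqrt{2EI_G/n}=o(1)$.

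After both replacements, actions and responses are generated by $\theta'$ and evaluated at $\tilde\theta$. The resulting payoff equals the equilibrium payoff minus $\xi$ times the left side of (1). The deviation is not profitable, so that left side is at least $-\bar v\eta/\xi-o(1)$. Since $\eta$ is arbitrary, (1) holds in the limit.

For the last claim, Proposition 1 bounds $k_n(\varepsilon)-\log_{|S|}n$ from above. If this difference tended to $-\infty$ along a subsequence, we would obtain $V^{co}-\varepsilon\le V^{cm}$. ∎

### 5.2 A Menu That Controls Every Posterior

Let $\Omega=\{0,1\}$ and $N=n\mu^n$. Identify $\theta$ with the set $T$ of the $N$ cases in state $1$.

**Lemma 2** (Menus). *Let $0<\mu_L<\mu_0<\mu_H<1$ and $(1-\lambda)\mu_L+\lambda\mu_H=\mu_0$. Put $K=\lfloor\lambda n\rfloor$ and $t=\lfloor\mu_HK\rfloor$. For large $n$ there is a family $\mathcal C$ of $K$-element sets of cases with the following properties, when the sender chooses uniformly among the $c\in\mathcal C$ that maximize $|T\cap c|$.*

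*(a) For every $T$, the chosen set satisfies $|T\cap c|\ge t$.*

*(b) Every $c\in\mathcal C$ is chosen with positive probability. Uniformly in $c$ and $i$, the posterior $\Pr(i\in T\mid c)$ is $\mu_H+o(1)$ for $i\in c$ and $\mu_L+o(1)$ for $i\notin c$.*

*Proof.* Say that a $K$-set $c$ *covers* $T$ if $|T\cap c|\ge t$. Let $B(c)$ be the collection of $N$-sets it covers. Let $P_c$ be the uniform distribution on $B(c)$, with expectation $E_c$. Every $T$ is covered by the same number $M$ of $K$-sets. Since $t/N\to\lambda\mu_H/\mu_0\in(0,1)$, we have $M\ge\binom Nt\ge e^{2\gamma n}$ for some $\gamma>0$.

Call distinct $c,c'$ *near* if $|c\setminus c'|\le\delta n$, and *far* otherwise. Choose $\delta>0$ so small that each $c$ is near at most $e^{\gamma n}$ sets.

*Step 1: two estimates.* The number of $T$ with $|T\cap c|=j$ is $f_j=\binom Kj\binom{n-K}{N-j}$. The ratio
$$\frac{f_{j+1}}{f_j}=\frac{(K-j)(N-j)}{(j+1)(n-K-N+j+1)}$$
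decreases in $j$. At $j=t$ it tends to $\mu_L(1-\mu_H)/[\mu_H(1-\mu_L)]<1$. So for some $\vartheta<1$,
$$P_c(|T\cap c|\ge t+m)\le\vartheta^m\qquad\text{for all }m\ge0.\tag{3}$$

Next, let $c'$ be far from $c$, and put $\eta=\delta(\mu_H-\mu_L)/4$. Condition on $|T\cap c|=j\in[t,t+\eta n]$. Then $T$ is uniform inside $c$, with density at least $\mu_H-o(1)$, and uniform outside $c$, with density at most $\mu_L+o(1)$. Therefore
$$|T\cap c'|=j-|T\cap(c\setminus c')|+|T\cap(c'\setminus c)|$$
has mean at most $t-2\eta n$ for large $n$. Applying Hoeffding's inequality to the last two terms and using (3) gives $P_c(B(c'))\le\vartheta^{\eta n}+2e^{-2\eta^2n}$. Hence, for some $\beta\in(0,\gamma]$,
$$P_c(B(c'))\le e^{-\beta n}\qquad\text{whenever }c'\text{ is far from }c.\tag{4}$$

*Step 2: construction.* Include each $K$-set in $\mathcal C_0$ independently with probability $\rho=n^2/M$. Choose a maximal collection of disjoint near pairs in $\mathcal C_0$, and let $\mathcal R$ be the set of their members. Put $\mathcal C=\mathcal C_0\setminus\mathcal R$. By maximality, any two members of $\mathcal C$ are far.

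We claim that, for any fixed weights $w(c)\in[0,1]$,
$$\Pr\Big(\sum_{c\in\mathcal R}w(c)\ge x\Big)\le\exp\Big(4n^2e^{-\gamma n}\,\rho\sum_cw(c)-x\Big).\tag{5}$$
For a near pair $\pi=\{c,c'\}$, put $a_\pi=e^{w(c)+w(c')}-1\le4(w(c)+w(c'))$. Then $\exp(\sum_{\mathcal R}w)$ is the product of $1+a_\pi$ over the chosen pairs. Expanding, it is at most the sum of $\prod a_\pi$ over all collections of disjoint near pairs in $\mathcal C_0$. Its expectation is thus at most
$$\exp\Big(\rho^2\sum_\pi a_\pi\Big)\le\exp\Big(4\rho^2e^{\gamma n}\sum_cw(c)\Big).$$
Since $\rho e^{\gamma n}\le n^2e^{-\gamma n}$, Markov's inequality gives (5).

*Step 3: part (a).* Fix $T$. The number of members of $\mathcal C_0$ covering $T$ is binomial with mean $n^2$. By Freedman's inequality, it is below $n^2/2$ with probability at most $2e^{-n^2/10}$. Apply (5) with $w$ the indicator of covering $T$. The probability that at least $n^2/4$ of these members are removed is at most $e^{o(1)-n^2/4}$. There are at most $2^n$ sets $T$, so (a) holds with probability tending to one.

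*Step 4: concentration.* Fix a $K$-set $c$. For a family $\mathcal D$ of other sets, let $\sigma_c(T,\mathcal D)$ be the probability that type $T$ chooses $c$ from $\mathcal D\cup\{c\}$. Define
$$F_0(\mathcal D)=E_c[\sigma_c(T,\mathcal D)],\qquad F_i(\mathcal D)=E_c[\mathbf 1\{i\in T\}\,\sigma_c(T,\mathcal D)]\quad(1\le i\le n).$$
For $T\in B(c)$, only rivals that cover $T$ matter. Adding or removing $c'$ therefore changes each $F_i$ by at most $P_c(B(c'))$. Moreover,
$$\rho\sum_{c'}P_c(B(c'))=\rho M=n^2.$$

Let $\mathcal D_c$ consist of the members of $\mathcal C_0$ that are far from $c$. Reveal membership in $\mathcal D_c$ one set at a time. By (4), the martingale of conditional expectations of $F_i(\mathcal D_c)$ has increments at most $e^{-\beta n}$. Its conditional variances sum to at most $\rho\sum_{c'\text{ far}}P_c(B(c'))^2\le n^2e^{-\beta n}$. Freedman's inequality gives
$$\Pr\big(|F_i(\mathcal D_c)-EF_i(\mathcal D_c)|\ge e^{-\beta n/4}\big)\le2\exp\big(-e^{\beta n/2}/(3n^2)\big).$$

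Now apply (5) with $w(c')=e^{\beta n}P_c(B(c'))$ for far $c'$, with $w=0$ otherwise, and with $x=e^{3\beta n/4}$. Except with probability $\exp(4n^4-e^{3\beta n/4})$, removing $\mathcal R$ changes each $F_i(\mathcal D_c)$ by at most $e^{-\beta n/4}$. By a union bound, with probability tending to one,
$$|F_i(\mathcal D_c\setminus\mathcal R)-EF_i(\mathcal D_c)|\le2e^{-\beta n/4}\qquad\text{for all }c\text{ and all }0\le i\le n.\tag{6}$$

*Step 5: part (b).* For each $T$,
$$\sum_{c\text{ covering }T}\rho\,E\,\sigma_c(T,\mathcal C_0\setminus\{c\})=\Pr(\text{some member of }\mathcal C_0\text{ covers }T)\ge\tfrac12 .$$
Averaging over $T$ and using symmetry in $c$ gives $\rho M\cdot EF_0(\mathcal C_0\setminus\{c\})\ge1/2$. Dropping rivals cannot lower $F_0$, so $EF_0(\mathcal D_c)\ge1/(2n^2)$.

Fix a realization satisfying (a) and (6), and take $c\in\mathcal C$. Its rivals are exactly $\mathcal D_c\setminus\mathcal R$, and at this family $F_0\ge1/(3n^2)$. By (a), only types in $B(c)$ choose $c$, so $\Pr(i\in T\mid c)=F_i/F_0$.

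By symmetry, $EF_i(\mathcal D_c)$ takes one value for $i\in c$ and one for $i\notin c$. By (6), the posteriors within each of these two groups differ by at most $12n^2e^{-\beta n/4}$. It remains to find the two group averages.

The posterior given $c$ has density at most $3n^2$ relative to $P_c$. Thus (3) gives
$$t\le E\big[\,|T\cap c|\ \big|\ c\,\big]\le t+\sqrt n+3n^3\vartheta^{\sqrt n}.$$
The average posterior on $c$ is therefore $\mu_H+o(1)$. All the posteriors sum to $N$, so the average outside $c$ is $\mu_L+o(1)$. ∎

### 5.3 No Commitment

We first record an identity. Let $\tau$ be a distribution of points with mean belief $\mu_0$. The measures $\tau^-=(\mu_0-\mu)^+\tau$ and $\tau^+=(\mu-\mu_0)^+\tau$ have equal mass. Let $\Gamma$ be any measure on pairs $(x_L,x_H)$ with these marginals, and let $\mathrm{val}$ denote the value of the chord joining a pair. For every number $V$,
$$\int(h-V)\,d\tau=\int_{\{\mu=\mu_0\}}(h-V)\,d\tau+\int\Big(\frac1{\mu_0-\mu_L}+\frac1{\mu_H-\mu_0}\Big)(\mathrm{val}-V)\,d\Gamma.\tag{7}$$
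This holds because the last integrand equals $\frac{h(x_L)-V}{\mu_0-\mu_L}+\frac{h(x_H)-V}{\mu_H-\mu_0}$.

*Proof of Proposition 3.*

*Step 1: a monotonicity inequality.* Fix an equilibrium. Given the receiver's strategy, write the sender's payoff in case $i$ from signal $y$ as $b_i(y)+\theta_id_i(y)$. Let $\varphi$ be nondecreasing and $\frac12$-Lipschitz. For all $\theta\in\{0,1\}^n$, define
$$W(\theta)=\max_y\sum_i\big[b_i(y)+\theta_id_i(y)\big],$$
$$W'(\theta)=\max_y\sum_i\big[b_i(y)+\theta_id_i(y)-(\theta_i-\mu^n)\varphi(d_i(y))\big].$$

We claim that $EW'\le EW$ when the $\theta_i$ are independent with mean $\mu^n$. This is a variant of the contraction principle (Ledoux and Talagrand 1991). Select a maximizer $y'(\theta)$ for $W'$, and compare two profiles that differ only in $\theta_i$. Adding their optimality conditions shows that $d_i(y')-\varphi(d_i(y'))$ is weakly larger when $\theta_i=1$. The map $d\mapsto d-\varphi(d)$ is strictly increasing, so $d_i(y')$ and $\varphi(d_i(y'))$ are weakly larger too. By independence, $E[(\theta_i-\mu^n)\varphi(d_i(y'))]\ge0$, which proves the claim.

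An independent profile becomes uniform on $\Theta_n$ after we flip $|\sum_i\theta_i-N|$ randomly chosen coordinates of the overrepresented state. The expected number of flips is at most $\sqrt n/2$. Each flip changes $W$ and $W'$ by a bounded amount. So under the uniform distribution on $\Theta_n$, we have $E[W-W']\ge-O(\sqrt n)$.

The equilibrium signal $y$ attains $W(\theta)$ and is feasible for $W'(\theta)$. Hence
$$\frac1n\sum_iE[(\theta_i-\mu^n)\varphi(d_i(y))]\ \ge\ \frac1nE[W-W']\ \ge\ -O(n^{-1/2}).\tag{8}$$

*Step 2: the upper bound.* Take any sequence of equilibria. Let $\tau_n$ be the distribution of the posterior, action, and mixed response in a random case. This is a distribution of points, and the sender's payoff is $\int h\,d\tau_n$. The set of points is compact, so consider a weak limit $\tau$ of a subsequence. Its mean belief is $\mu_0$.

In (8), we may replace $\theta_i$ by its posterior mean given $y$. Taking limits gives $\int\varphi(d)\,d\tau^+\ge\int\varphi(d)\,d\tau^-$. By scaling, this holds for all nondecreasing Lipschitz $\varphi$. The slope under $\tau^+$ thus first-order stochastically dominates the slope under $\tau^-$. Matching quantiles of the slope gives a measure $\Gamma$ carried by upright chords. With $V=V^{up}$, both terms on the right of (7) are nonpositive. Hence $\limsup V_{n,0}\le V^{up}$.

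*Step 3: preparing a chord.* Fix an upright chord with value $V$, and fix $\varepsilon>0$. We construct equilibria paying at least $V-\varepsilon$ for large $n$. If $w_n\ge V-\varepsilon$, use the default equilibrium. Otherwise, assign the default beliefs and responses to every unused signal, ignoring its message. Any belief at an unused signal is consistent in an ordinary signaling game, and such signals pay at most $w_n$. It therefore suffices to find used signals such that the receiver best responds, the sender chooses optimally among them, and every type earns at least $V-\varepsilon$.

If an endpoint has belief $\mu_0$, some point at $\mu_0$ has height at least $V$. Let the sender take its action in all cases. Its response is uniquely optimal at $\mu_0$, so it is optimal at $\mu^n$ for large $n$, and we are done.

Now suppose $\mu_L<\mu_0<\mu_H$. By regularity, each response that is ever optimal after $s$ is optimal on a nondegenerate interval, and uniquely optimal in its interior. So at most two responses tie at any belief, and none tie at $0$ or $1$.

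Keep the beliefs and actions fixed, and maximize the value over pairs of mixed best responses subject to $d_L\le d_H$. This is a linear problem on a possibly degenerate rectangle cut by a half-plane. At an optimal extreme point, either both responses are pure, or exactly one is mixed and $d_L=d_H$. Move each endpoint with a pure response slightly into the interior of its interval, and adjust $\lambda$. Slopes are unchanged, $0<\mu_L<\mu_0<\mu_H<1$, and the value remains above $V-\varepsilon/2$.

*Step 4: the used signals.* Let $K=\lfloor\lambda n\rfloor$. To a $K$-set $c$, associate the signal with action $s_H$ on $c$, action $s_L$ elsewhere, and message $c$. If $s_L\ne s_H$, omit the message. The receiver responds with $\alpha_H$ on $c$ and $\alpha_L$ elsewhere. The sender's total payoff is
$$K\,v(s_H,\alpha_H,0)+(n-K)\,v(s_L,\alpha_L,0)+Nd_L+(d_H-d_L)\,|T\cap c|.\tag{9}$$

Suppose $d_L<d_H$. Then both responses are pure. Use the menu and choice rule of Lemma 2, which is optimal for the sender by (9). By part (b), for large $n$ the receiver's responses are optimal in every case after every set on the menu. By part (a), every type earns at least the value of the chord minus $o(1)$ per case.

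Suppose instead $d_L=d_H$. Then the sender is indifferent among all $K$-sets, and (9) divided by $n$ tends to the value of the chord. Choose beliefs $\mu_L'\to\mu_L$ and $\mu_H'\to\mu_H$ with $K\mu_H'+(n-K)\mu_L'=N$. If one response is mixed, keep its belief exactly unchanged. The sender draws $J\in\{\lfloor K\mu_H'\rfloor,\lceil K\mu_H'\rceil\}$ with mean $K\mu_H'$, and then draws $c$ uniformly subject to $|T\cap c|=J$. This is feasible for large $n$ because the beliefs are interior. By symmetry, the posteriors are exactly $\mu_H'$ on $c$ and $\mu_L'$ elsewhere, so the responses are optimal.

Applying this construction to a best upright chord completes part (i). It uses no messages when $s_L\ne s_H$, which gives part (ii). ∎

### 5.4 Is Commitment Needed?

*Proof of Proposition 4.* Part (i) follows from Proposition 3. For part (ii), by Proposition 2 it suffices to show that no optimal outcome $p$ satisfies (1).

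Let $\tau$ be the distribution of points induced by $p$, and apply (7) with $V=V^{co}$ and any $\Gamma$. The left side is zero and both integrands on the right are nonpositive, so both vanish almost everywhere. A point at $\mu_0$ with height $V^{co}$ would be an optimal upright chord, so $\tau$ has no mass at $\mu_0$. Thus $\Gamma$ is nonzero and is carried by optimal chords, all of which are inverted. Consequently,
$$\mu_0(1-\mu_0)\big(E_p[d\mid\omega=1]-E_p[d\mid\omega=0]\big)=\int(\mu-\mu_0)\,d(x)\,d\tau=\int\big(d(x_H)-d(x_L)\big)\,d\Gamma<0.$$
This violates (1) for the cycle of the two states. ∎

*Proof of Proposition 5.* By Proposition 3, we need an upright optimal chord. If $v$ does not depend on $\omega$, all slopes are zero.

In the separable case, take an optimal chord. If an endpoint is at $\mu_0$, a single point is optimal, and it is upright. Otherwise both endpoints have positive weight. Changing an endpoint's action does not affect the receiver's best responses, so each endpoint's action maximizes the expectation of $g(s,\omega)$ at its belief. Adding the two optimality conditions gives $(\mu_H-\mu_L)\big(d(x_H)-d(x_L)\big)\ge0$. ∎
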